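# The Price of an Unknown Crowd: Minimax Label Complexity of Doubly Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning of a $d$-dimensional halfspace from $N$ workers of unknown quality, without ground truth. A worker's accuracy may depend arbitrarily on the data point, provided it never falls below chance. One unidentified worker satisfies a Tsybakov noise condition. For Gaussian data and small target error, we determine the minimax label complexity up to logarithmic factors. It is the single-worker label complexity with $d$ replaced by
$$\Psi(N,d)=\min\{\,d+N\sqrt d,\ \ N+d\sqrt N\,\}.$$
Thus a learner can match one that is told the best worker if and only if $N\lesssim\sqrt d$. Further transitions occur at $N=d$ and $N=d^2$. We attain the first term in polynomial time for every isotropic log-concave distribution, and the second by querying points on which very few surviving hypotheses dissent. Neither algorithm labels a point twice, while the lower bound allows every point to be sent to the whole crowd.

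## Introduction

An active learner saves labels by choosing which points to ask about. When labels come from a crowd, it must also choose whom to ask. The two choices interfere. Points near the decision boundary teach the most, but these are the points on which answers cannot be checked.

Liu and Wang named this problem *doubly active learning* and asked whether a learner can perform as if it knew the best worker. They answered positively when each worker flips labels with a fixed probability, at an additive cost that depends on the gaps between workers. In that model, the best worker on easy points is also the best on hard points, so she needs to be identified only once. When expertise varies over the input space, as in (Yan *et al.* 2011), this fails. The whole crowd may be perfect on easy points, and the search for a useful worker recurs at every scale.

In this paper we settle the question for such crowds. We assume only that all workers share the same Bayes classifier and that one of them satisfies a Tsybakov noise condition. Two baselines are immediate. Assigning points to random workers replaces $d$ by $N^2d$ in the label complexity, and learning separately from every worker replaces it by $Nd$. The correct replacement is as follows.

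| Crowd size | $N\le\sqrt d$ | $\sqrt d\le N\le d$ | $d\le N\le d^2$ | $N\ge d^2$ |
|---|---|---|---|---|
| Order of $\Psi(N,d)$ | $d$ | $N\sqrt d$ | $d\sqrt N$ | $N$ |

Unlike the overhead in the flipping model, this price multiplies the leading term.

The proof has three parts. For small crowds, an audit that is $\sqrt d$ times cheaper than learning detects whether a worker carries any signal near the current boundary. That signal may point almost nowhere useful, but we show that *every* worker who passes can be made to yield progress. For large crowds, we query points on which about a $1/\sqrt N$ fraction of the surviving hypotheses dissent. Such points are certain enough for a cheap audit and uncertain enough to learn from. For the lower bound, we hide an expert among workers who imitate her on easy points, and control the learner's choice of points by hypercontractivity.

Technical lemmas are proved in the supplementary material.

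### Related works

**Active learning:** Our stage structure comes from margin-based active learning (Balcan *et al.* 2007; Balcan and Long 2013). For one oracle, the minimax rate under our noise condition is due to (Wang and Singh 2016), and (Zhang and Li 2021) attain it efficiently. Our small-crowd algorithm builds on two ideas used in (Diakonikolas *et al.* 2020): nonnegative reweightings preserve correlation with the target, and label-weighted second moments reveal a low-dimensional subspace. Moment-based dimension reduction followed by exhaustive search also appears in (Diakonikolas *et al.* 2026). None of these works chooses among workers.

**Active worker selection:** The closest work is that of Liu and Wang. Other guarantees assume known weak and strong labelers (Zhang and Chaudhuri 2015), parametric teachers (Dekel *et al.* 2012), a fraction of perfect labelers (Awasthi *et al.* 2017), or constant error rates (Heinecke and Reyzin 2019). For passive learning from sources that share an optimal classifier, (Hanneke and Kpotufe 2022) show that adaptation to unknown source quality can be impossible.

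**Testing and sample reuse:** The fact that about $\sqrt d$ labels detect a linear signal is due to (Balcan *et al.* 2012); see also (Kong and Valiant 2018). Our first audit uses their statistic. Our second algorithm draws on query by committee (Freund *et al.* 1997), exponential weights with a variance bonus (Auer *et al.* 2002), and the counting argument for reusing a holdout sample (Dwork *et al.* 2015; Blum and Hardt 2015).

## Problem formulation

Data points $x\in\mathbb R^d$, $d\ge2$, are drawn independently from an isotropic log-concave distribution $\mathcal P_X$. The target is $\operatorname{sgn}(w^*\cdot x)$ for a unit vector $w^*$. The error of a unit vector $\hat w$ is $\|\hat w-w^*\|$. For Gaussian data this is within a constant factor of the probability of disagreeing with the target.

We use three facts about isotropic log-concave distributions (Lovász and Vempala 2007).

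- **(F1)** For a unit vector $u$, the density of $u\cdot x$ is at most $1$, and $\Pr[|u\cdot x|>s]\le e^{1-s}$.
- **(F2)** Every two-dimensional marginal has density at least an absolute constant on the disc of radius $1/9$ about the origin.
- **(F3)** In dimension $k$, a ball of radius $r$ has mass at most $(Cr)^k$.

### The data request procedure

Points arrive in a stream. On each point the learner may query workers adaptively, each at most once, before moving on. The total number of labels is at most $T$. Answers on different points are independent. Our algorithms use at most one label per point, so they tolerate arbitrary dependence between workers on the same point.

### Worker error models

Worker $i$ returns $Y^{(i)}\in\{\pm1\}$ with mean $f_i(x)=\mathbb E[Y^{(i)}\mid x]$. We call $|f_i(x)|$ her *advantage*. Throughout, the crowd is *benign*:
$$f_i(x)\,(w^*\cdot x)\ge0\qquad\text{for all } i \text{ and } x.$$

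**Tsybakov noise condition.** Fix $\alpha\in(0,1)$, and put $\beta=\alpha/(1-\alpha)$. For $\mu\in(0,1]$, worker $i$ is an *expert* if
$$|f_i(x)|\ge\min\{1,\ \mu|w^*\cdot x|^{\beta}\}\qquad\text{for all }x. \tag{1}$$
This is the condition of Liu and Wang, written with the margin in place of the angle.

**Theorem 1.** *Let $\mathcal P_X$ be standard Gaussian and fix $\alpha$. For every sufficiently large constant $c$ there is $c_0>0$ such that the following holds whenever $\varepsilon^\beta\le c_0(Nd)^{-5}$. Consider learners that draw at most $(Nd/(\mu\varepsilon))^c$ unlabeled points. The least budget that achieves error at most $\varepsilon$ with probability $3/4$, on every benign crowd containing an expert, is*
$$T=\tilde\Theta\!\left(\frac{\Psi(N,d)}{\mu^2\varepsilon^{2\beta}}\right).$$
*Here $\tilde\Theta$ hides powers of $\log(Nd/(\mu\varepsilon))$. The upper bound needs only $\varepsilon^\beta\le1/(Nd)$, and holds with probability $1-\delta$ at a cost polylogarithmic in $1/\delta$.*

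Our algorithms need less than (1). Call a crowd *$(\gamma,s)$-competent* if some worker satisfies $\Pr[|f_i(x)|<\gamma]\le s$. By (F1), a crowd with an expert is $(\mu(s/2)^\beta,s)$-competent for all $s\le1$.

**Conventions.** The algorithms take inputs $\gamma,\varepsilon,\delta\in(0,1)$. Let $\Lambda\ge Nd/(\gamma\varepsilon\delta)$ exceed a sufficiently large constant, and set $\ell=\lceil\log^2\Lambda\rceil$. *Polynomial* means $\Lambda^{O(1)}$, *negligible* means $e^{-\Omega(\ell)}$, and $\tilde O$ hides powers of $\ell$. "With high probability" means except with negligible probability, so union bounds over polynomially many events are free. We sample bands by rejection. Every band has inverse polynomial mass, so polynomially many unlabeled points suffice.

## A meta-algorithm for joint data and worker selection

Each stage starts from a unit vector $w_0$ with $\|w_0-w^*\|\le\theta$ and halves $\theta$. Call a list of unit vectors *good* if it has polynomial size and contains a vector within $\theta/\ell$ of $w^*$.

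A good list is enough to finish the stage, because its good member supplies gold-standard points. For unit vectors $a,a'$, define the wedge
$$R(a,a')=\{x:\ a\cdot x\ge\theta/250,\ \ a'\cdot x\le-\theta/250\}.$$

> **Algorithm 1** (`Crowd_Halving`)
>
> Start with any unit $w_0$ and $\theta=2$. While $\theta>\varepsilon$:
> 1. Run a list procedure on $(w_0,\theta)$ and keep the members within $2\theta$ of $w_0$.
> 2. From every worker, obtain $\lceil\ell^5/\gamma^2\rceil$ labels in the band $|w_0\cdot x|\le2\theta\ell$.
> 3. Reject a member $a$ if, for some member $a'$ and some worker, the empirical mean of $y\mathbf 1\{x\in R(a,a')\}$ is below $-\gamma/\ell^2$.
> 4. Replace $w_0$ by any unrejected member, if there is one, and halve $\theta$.

**Lemma 1.** *Suppose $\|w_0-w^*\|\le\theta$, the list is good, and the crowd is $(\gamma,\theta/\ell)$-competent. With high probability, the stage ends within $\theta/2$ of $w^*$.*

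Step 2 costs $\tilde O(N/\gamma^2)$ labels. The next two sections give two ways to produce a good list.

## Worker selection in small crowds

**Goal:** produce a good list with $\tilde O((d+N\sqrt d)/\gamma^2)$ labels in polynomial time.

### Algorithm description

Put $\eta=\ell^{-8}$, $b=\eta\theta$ and $\tau=\gamma/\ell$. Given a unit vector $w$, let the subscript $\perp$ denote projection onto $w^\perp$. In this section, expectations are conditional on the slab $|w\cdot x|\le b$. Define
$$\xi=x_\perp+\frac{w\cdot x}{b}\,w,\qquad v=w^*_\perp+b\,(w^*\cdot w)\,w,\qquad G_i=\mathbb E[Y^{(i)}\xi].$$
Since $v\cdot\xi=w^*\cdot x$, every worker satisfies
$$G_i\cdot v=\mathbb E\big[|f_i|\,|v\cdot\xi|\big]\ge0. \tag{2}$$

**Lemma 2.** *(a) There is an efficient audit using $\tilde O(\sqrt d/\gamma^2)$ labels which, with high probability, passes worker $i$ if $\|G_i\|\ge2\tau$ and fails her if $\|G_i\|\le\tau$.*

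*(b) If the crowd is $(\gamma,\theta/\ell^9)$-competent and $\|w^*_\perp\|\ge\theta/(4\ell)$, then some worker has $\|G_i\|\ge2\tau$.*

A worker who passes need not be the expert, and her $G_i$ may be nearly orthogonal to $v$. By (2), this happens only if her advantage is concentrated near the true boundary. That concentration itself locates the boundary. Let $K_0=\lceil5\log\Lambda/\log\log\Lambda\rceil$.

**Lemma 3.** *From any worker with $\|G_i\|\ge\tau$, one can use $\tilde O(d/\gamma^2)$ labels and polynomial time to compute a unit vector $u$ and a subspace $U$ of dimension at most $3K_0$ such that, with high probability,*
$$\operatorname{dist}(v,U)\le\ell^6\,\big(u\cdot v+2\eta\|v\|\big).$$

So either $u$ is a descent direction or $U$ nearly contains $v$. The algorithm does not need to know which.

> **Algorithm 2** (`Slab_Audit`)
>
> Set $w=w_0$ and repeat $\ell^{16}+1$ times:
> 1. Audit all workers on the slab around $w$. If someone passes, apply Lemma 3 to one such worker to get $u$ and $U$. Otherwise set $U=\{0\}$.
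> 2. Let $V=U+\operatorname{span}(w)$. Take a $\theta/(4\ell)$-net of the radius-$\theta$ ball in $V$ about the projection of $w_0$. Add its nonzero points, normalized, to the list.
> 3. If nobody passed, stop. Otherwise replace $w$ by the normalization of $w+bu_\perp$.

### Sample complexity results

**Theorem 2.** *Let $\mathcal P_X$ be isotropic log-concave and let the crowd be $(\gamma,\varepsilon/\ell^9)$-competent. Algorithm 1 with `Slab_Audit` runs in polynomial time, uses $\tilde O((d+N\sqrt d)/\gamma^2)$ labels, and has error at most $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Each net has $(C\ell)^{3K_0+1}$ points, which is polynomial. The bounds on time and labels then follow from Lemmas 2 and 3. By Lemma 1, it suffices to show that each stage produces a good list.

Call a round *successful* if $\operatorname{dist}(w^*,V)\le\theta/(4\ell)$. In that case some net point is within $\theta/(2\ell)$ of $w^*$, and its normalization is within $\theta/\ell$.

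Consider an unsuccessful round that starts with $\|w-w^*\|\le\theta$. Since $w\in V$, we have $\|w^*_\perp\|>\theta/(4\ell)$, so someone passes the audit. Since $w^*-v\in\operatorname{span}(w)$, we also have $\operatorname{dist}(v,U)>\theta/(4\ell)$. Lemma 3 and $\|v\|\le2\theta$ give
$$u_\perp\cdot w^*\ \ge\ u\cdot v-b\ \ge\ \frac{\theta}{4\ell^7}-5b\ \ge\ b.$$
Hence $\|w+bu_\perp-w^*\|^2\le\|w-w^*\|^2-b^2$. The vector $w+bu_\perp$ has norm at least one, so normalizing it does not increase its distance to $w^*$. As $\theta^2/b^2=\ell^{16}$, some round is successful. ∎

The algorithm does not need to know $\mu$, $\alpha$, or any gap between workers, since $\gamma$ can be set from the budget. Each stage moves $w_0$ by at most $2\theta$. So if the crowd is only $(\gamma,\varepsilon'/\ell^9)$-competent for some $\varepsilon'\ge\varepsilon$, the final error is at most $5\varepsilon'$. This is the tipping-point argument of (Wang and Singh 2016).

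## Worker selection in large crowds

**Goal:** for Gaussian data and $\theta\le1/\ell$, produce a good list with about $(N+d\sqrt N)/\gamma^2$ labels.

The idea is to query points on which a fraction $p$ of the surviving hypotheses dissent. Auditing a worker against all of them then costs about $(1+dp)/\gamma^2$ labels, and learning costs about $d/(p\gamma^2)$. The choice $p\approx1/\sqrt N$ balances $N$ audits against learning.

### Algorithm description

Write $t=w_0\cdot x/\theta$, and let $x_\perp$ be the projection of $x$ onto $w_0^\perp$. All samples and probabilities in this section are conditional on the band $|t|\le\ell$. There $t$ has density at least $1/(4\ell)$, and $x_\perp$ is an independent standard Gaussian.

For $z\in w_0^\perp$, put $h_z(x)=\operatorname{sgn}(t+z\cdot x_\perp)$. The target is $h_{z^*}$ for some $\|z^*\|\le2$. The normalization of $w_0+\theta z$ is within $\theta\|z-z^*\|$ of $w^*$, so it suffices to list a point within $1/\ell$ of $z^*$.

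Let $Z$ be an $e^{-\ell}$-net of the radius-2 ball, with $\log|Z|\le2d\ell$. Round $z^*$ to $Z$ and replace each $f_i$ by $|f_i|h_{z^*}$. This changes the law of polynomially many samples negligibly. We may therefore assume $z^*\in Z$, and aim for distance $r=1/(2\ell)$.

Split $Z$ into $O(\ell^2)$ *shells*, on each of which $\|z\|^2$ varies by at most $r^2/2$. Put $L=\ell^5$ and $m=\lceil2L\sqrt N\rceil$. For a distribution $\nu$ on a shell, define
$$\pi(x)=\nu\{z:h_z(x)=-1\},\qquad R=\Big\{x:\ \frac1{mL}\le\pi(x)\le\frac Lm\Big\},$$
$$\chi_z(x)=\mathbf 1\{x\in R,\ h_z(x)=-1\},\qquad\kappa(z)=\mathbb E\chi_z .$$
Call $z$ a *conformist* if $\kappa(z)\le2L/m$. Since $\mathbb E_\nu\kappa\le L/m$, conformists have $\nu$-mass at least $1/2$. Call a ball of radius $r$ centered in $Z$ *heavy* if its $\nu$-mass exceeds $1/m^2$.

**Lemma 4.** *If no ball is heavy, then $\Pr[R]\ge1/L$.*

The remaining parameters are
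$$J=3d\ell,\quad q=\Big\lceil \frac d{\sqrt N}\Big\rceil,\quad n_0=\Big\lceil\ell^{12}\Big(\frac q{\gamma^2}+\frac d\gamma\Big)\Big\rceil,\quad\lambda=\frac{\gamma}{200L^3},\quad n_1=\Big\lceil\frac{6L}{\gamma\lambda}\Big\rceil.$$

> **Algorithm 3** (`Lone_Dissent`), run once for each shell
>
> Let $\nu$ be uniform on the shell. Store $n_0$ labeled points from every worker. Repeat the following, renormalizing $\nu$ each time.
> 1. If a ball is heavy, add its center to the list and delete the ball.
> 2. Otherwise, test workers in order until one passes. A worker passes if, for some conformist $z$, the mean of $yh_z\mathbf 1_R$ on her stored sample is at least $\gamma/(3L)$. If nobody passes, delete all conformists.
> 3. If a worker passed, obtain $n_1$ fresh labeled points $(x_s,y_s)$ from her and update
> $$\nu'(z)\propto\nu(z)\exp\Big(-\lambda\sum_s y_s\chi_z(x_s)+n_1\lambda^2\kappa(z)\Big).$$
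> Replace her stored sample if it has now passed $q$ times.
>
> Let $k_1,k_2,k_3$ count the three kinds of update. Stop when no hypothesis remains, or when $k_1>m^2J$, $k_2>2J$ or $k_3>4mLJ$.

### Sample complexity results

**Lemma 5.** *With high probability, every empirical mean examined in step 2 is within $\gamma/(6L)$ of its expectation.*

**Lemma 6.** *If the worker used in step 3 has $\mathbb E[|f_i|\mathbf 1_R]\ge\gamma/(6L)$, and $\nu(z^*)>0$, then*
$$\mathbb E\big[\nu(z^*)/\nu'(z^*)\big]\le1-\frac1{4mL}.$$

*Proof.* Let $\bar e=\mathbb E[|f_i|\mathbf 1_R]$ and $e(z)=\mathbb E[|f_i|\mathbf 1_R\mathbf 1\{h_z\ne h_{z^*}\}]\le\bar e$. At every point of $R$, each label receives $\nu$-mass at least $1/(mL)$. Hence $\mathbb E_\nu e(z)\ge\bar e/(mL)$.

The variable $X=y(\chi_z-\chi_{z^*})$ has mean $e(z)$ and second moment at most $\kappa(z)+\kappa(z^*)$. Using $\exp(-\lambda X)\le1-\lambda X+\lambda^2X^2$,
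$$\mathbb E\frac{\nu(z^*)}{\nu'(z^*)}\le\mathbb E_{z\sim\nu}\exp\big(-n_1\lambda e(z)+2n_1\lambda^2\kappa(z)\big).$$
The parameters give $n_1\lambda\bar e\ge1$ and $n_1\lambda^2\le1/(16L^2)$. So the right side is at most
$$\mathbb E_\nu\Big[1-\frac{e(z)}{2\bar e}+4n_1\lambda^2\kappa(z)\Big]\le1-\frac1{2mL}+\frac1{4mL}.\qquad∎$$

**Theorem 3.** *Let $\mathcal P_X$ be Gaussian and let the crowd be $(\gamma,\varepsilon/\ell^9)$-competent. Start Algorithm 1 from $\|w_0-w^*\|\le\theta\le1/\ell$, and use `Lone_Dissent`. It has error at most $\varepsilon$ with probability at least $1-\delta$, and its number of labels is*
$$\tilde O\Big(\frac{N+d\sqrt N}{\gamma^2}+\frac{Nd}{\gamma}\Big).$$

*Proof.* Consider the shell containing $z^*$. Stop the analysis when a test violates the accuracy in Lemma 5, or when step 1 selects a ball containing $z^*$. The first event has negligible probability, and the second makes the list good.

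The band has mass at least $\theta\ell/3$. So the competent worker has advantage at least $\gamma$ outside a set of conditional probability at most $1/(2L)$. By Lemma 4, whenever step 2 runs she satisfies
$$\mathbb E[yh_{z^*}\mathbf 1_R]=\mathbb E[|f_i|\mathbf 1_R]\ge\gamma/(2L).$$
If nobody passes, $z^*$ is therefore not a conformist, and $\nu(z^*)$ at least doubles. Conversely, $\mathbb E[yh_z\mathbf 1_R]\le\mathbb E[|f_i|\mathbf 1_R]$ for all $z$, so every passing worker meets the hypothesis of Lemma 6. Step 1 multiplies $\nu(z^*)$ by at least $e^{1/m^2}$. It follows that
$$\frac1{\nu(z^*)}\exp\Big(\frac{k_1}{m^2}+\frac{k_2}2+\frac{k_3}{4mL}\Big)$$
is a nonnegative supermartingale until we stop. It starts at no more than $|Z|$, so with probability $1-e^{-\ell}$ it never exceeds $e^J$. As $\nu(z^*)\le1$, no counter passes its limit before a ball containing $z^*$ is listed. The list has polynomial size, so it is good and Lemma 1 applies.

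It remains to count labels. We have $k_3=\tilde O(d\sqrt N)$, so the updates cost $\tilde O(d\sqrt N/\gamma^2)$. The number of stored samples is at most $N+k_3/q=\tilde O(N)$, and each has size $n_0$. There are polylogarithmically many shells and stages. ∎

## A matching lower bound

**Goal:** show that no learner improves on $\Psi$, even with redundant assignments and independent workers.

In this section $M$ bounds the number of unlabeled points. We take $\Lambda\ge MNd/(\mu\varepsilon)$ sufficiently large, $\ell=\lceil\log^2\Lambda\rceil$, and $\gamma=\mu(9\varepsilon\ell)^\beta$.

**Theorem 4.** *Let $\mathcal P_X$ be Gaussian, $\varepsilon\le1/3$ and $\gamma\le(Nd)^{-4}$. Suppose a learner has error at most $\varepsilon$ with probability $3/4$ on every benign crowd that contains an expert and whose answers are independent given $x$. Then $T\ge\Psi(N,d)/(\ell^{21}\gamma^2)$.*

### Construction of the crowd

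Let $\theta=3\varepsilon$. For a unit vector $z\perp e_1$, let $w_z$ be the normalization of $e_1+\theta z$. If $\|z-z'\|\ge1$, then $\|w_z-w_{z'}\|>2\varepsilon$, so a successful learner distinguishes $z$ from $z'$. Write $t=x_1/\theta$ and $s=z\cdot x$. The true label is $\operatorname{sgn}(t+s)$.

Outside the *box* $\{|t|\le2\ell,\ |s|\le\ell\}$, all workers are noiseless. Inside it $|w_z\cdot x|\le9\varepsilon\ell$, so a benign worker with advantage at least $\gamma$ on the box is an expert.

We compare each crowd with a *null* law $P_0$, under which every answer has mean $f_0(t)$, independently of $z$. We always take $f_0(t)=\operatorname{sgn}t$ for $|t|>2\ell$. With high probability no stream point has $|s|>\ell$, so in the analysis we replace all means on such points by $f_0(t)$. A worker's *deviation* $g(s)=f(t,s)-f_0(t)$ then vanishes outside the box.

Let $p(t)$ and $q(t)$ be the probabilities, over $s\sim\mathcal N(0,1)$, that $|s|\le\ell$ and $\operatorname{sgn}(t+s)$ respectively differs from or equals $\operatorname{sgn}t$. Note that $p(t)\le q(t)$. Put $p_0=\max(N,d)^{-1/2}$. The hard crowd has one expert and $N-1$ imitators, who behave as follows in the box.

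- **Hard points, $p(t)\ge p_0$.** Imitators toss coins. The expert has advantage $\gamma$ where the true label is $\operatorname{sgn}t$, and advantage $\gamma q(t)/p(t)$ elsewhere. Her answers are balanced given $t$, and we set $f_0(t)=0$.
- **Easy points, $p(t)<p_0$.** Every worker has mean $\gamma\operatorname{sgn}(t+s)$. We let $f_0(t)$ be the conditional average of this mean given $t$ and $|s|\le\ell$.

Assign a query the *price* $c=\gamma^2$ if it goes to the expert, and $c=\gamma^2p_0^2$ otherwise. On hard points the expert has $\mathbb E|g|=2\gamma q$ and $\mathbb Eg^2=\gamma^2(q+q^2/p)$. On easy points everyone has $\mathbb E|g|=4\gamma pq/(p+q)$ and $\mathbb Eg^2=4\gamma^2pq/(p+q)$. Thus, for every $t$,
$$\mathbb Eg=0,\qquad(\mathbb E|g|)^2\le16c,\qquad\mathbb Eg^2\le4c/p_0,\qquad|g|\le B:=2\gamma/p_0. \tag{3}$$

### Sample complexity results

For the next two lemmas assume $d\ge\ell^{20}$. Write
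$$\rho=z\cdot z',\qquad k(z,z')=d^{-1/2}+\rho+\rho^2,\qquad A_0=\sqrt d/\ell^2.$$
By the Schur product theorem, $e^{Ak}-1$ and $\rho^je^{Ak}$ are positive semidefinite kernels for $A\ge0$ and integers $j\ge0$.

**Lemma 7.** *There is a set $Z$ of $\lceil e^{d/\ell^9}\rceil$ unit vectors in $e_1^\perp$ such that $|\rho|\le\ell^{-4}$ for distinct members, and $|Z|^{-2}\sum_{z,z'}e^{A_0k(z,z')}\le1+1/\ell$.*

Given weights $0\le a_z\le|Z|^{-2/3}$ and a number $0\le A\le A_0$, define
$$\langle h\rangle=\sum_{z,z'\in Z}a_za_{z'}e^{Ak(z,z')}h(z,z').$$
The next lemma says that almost no point is much more informative than a typical one. This limits what selective sampling can gain.

**Lemma 8.** *Let $g$ be supported on $[-\ell,\ell]$ with $|g|\le1$. Then*
$$0\le\langle g(z\cdot x)g(z'\cdot x)\rangle\le2(\mathbb Eg)^2\langle1\rangle+\ell^7(\mathbb E|g|)^2\langle k\rangle+\Xi(x),$$
*where $\Xi\ge0$ and $\mathbb E\,\Xi(x)\le e^{-\ell/2}(\langle1\rangle+1)$ for standard Gaussian $x$.*

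*Proof of Theorem 4.* We have $\Psi\le N+d+Ndp_0$, and we treat the three terms in turn.

**The terms $N$ and $d$.** Use a simpler crowd. In the box, worker $i$ has advantage $\gamma$, the others toss coins, and $f_0=0$. A query to $i$ contributes $O(\gamma^2)$ to the KL divergence from or to $P_0$, and other queries contribute nothing.

Choose $i$ to receive at most $T/N$ queries in expectation under $P_0$. Pinsker's inequality for the targets $\pm z$ gives $T=\Omega(N/\gamma^2)$. If $d<\ell^{20}$, then $\Psi\le2\ell^{20}N$ and we are done. Otherwise, Fano's inequality on $Z$ also gives $T=\Omega(d/(\ell^9\gamma^2))$.

**The term $Ndp_0$.** Let $d\ge\ell^{20}$, and suppose $T\le Ndp_0/(\ell^{17}\gamma^2)$. Use the hard crowd. Its null law does not depend on who the expert is. Choose as expert a worker who receives at most $T/N$ queries in expectation under $P_0$.

Halt the learner just before it exceeds $100T/N$ queries to her. Under $P_0$ this happens with probability at most $1/100$. Since $p_0^2\le1/N$, the halted learner pays a total price of at most
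$$101\gamma^2T/N\ \le\ dp_0/\ell^{16}\ \le\ \sqrt d/\ell^{16}. \tag{4}$$

Let $P_1$ be the law of its transcript when $z$ is uniform on $Z$. Let $\mathcal L(z)$ be the running likelihood ratio of target $z$ against $P_0$. An answer $y$ multiplies it by $1+yg(z\cdot x)/(1+yf_0)$. When $|t|>2\ell$ this factor is $1$, and terms involving $g$ are read as zero. Otherwise $|f_0|\le\gamma$.

After each stream point, permanently *retire* every $z$ with $\mathcal L(z)>|Z|^{1/3}$. Put $a_z=\mathcal L(z)/|Z|$ for unretired $z$, and $a_z=0$ otherwise. Let
$$A=A_0-\ell^8\cdot(\text{price paid so far}),\qquad S=\sum_za_z,\qquad W=\langle1\rangle.$$
By (4), $A\ge0$. Therefore $S^2\le W$ and $\langle k\rangle\ge W/\sqrt d$. Lemma 8 applies at the start of every stream point, conditionally on the past and on $t$.

*Step 1: the second moment.* Let $\langle\cdot\rangle$ refer to the start of the current point. At most $N$ queries are made on this point, and $\ell^8c\le B^2$. So while they are made, each term $a_za_{z'}e^{Ak}$ changes by a factor $1+O(NB)$.

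In $P_0$-expectation, a query of price $c$ multiplies that term by
$$e^{-\ell^8ck}\Big(1+\frac{g(z\cdot x)g(z'\cdot x)}{1-f_0^2}\Big).$$
The expected change in $W$ is therefore at most
$$2\langle g(z\cdot x)g(z'\cdot x)\rangle-\ell^8c\langle k\rangle+O(NB^3)\langle1\rangle.$$
By (3) and Lemma 8, the first term is at most $32\ell^7c\langle k\rangle+2\Xi$. The assumption $\gamma\le(Nd)^{-4}$ gives $NB^3=O(c/\sqrt d)$, so the last term is $O(c)\langle k\rangle$. Hence the expected change is at most $2\Xi$, whichever query the learner chooses.

For a given $t$ there are only two deviations $g$, and retirement only lowers $W$. Each stream point thus multiplies $\mathbb E_0[W+1]$ by at most $1+4Ne^{-\ell/2}$. Initially $W\le1+1/\ell$ by Lemma 7. At the end,
$$\mathbb E_0S^2\le\mathbb E_0W\le1+2/\ell. \tag{5}$$

*Step 2: the true target is rarely retired.* Let $V$ be the sum of $g(z\cdot x)^2$ over queries made before the true $z$ is retired. By change of measure,
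$$\mathbb E_1V=\mathbb E_0\sum_{\text{queries}}\sum_za_z\,g(z\cdot x)^2,$$
with weights taken just before each query. These are within a factor 2 of the weights at the start of the point.

Apply Lemma 8 to the starting weights, with $g^2$ in place of $g$ and $A=0$, and take square roots. With (3), the inner sum is at most $16\ell^4cS/p_0+2\sqrt\Xi$. The quantity $\mathbb E_0\sum_{\text{queries}}cS$ is the expected price paid under $P_1$ before retirement, so (4) bounds it. Since $\mathbb E_0S\le1$ at all times, the terms $\sqrt\Xi$ have negligible total expectation. Thus $\mathbb E_1V=O(d/\ell^{12})$.

Now $\log\mathcal L(z)\le\sum yg/(1+yf_0)$. Under target $z$, each summand has conditional mean and conditional second moment at most $2g^2$. The sum, stopped at retirement, therefore has expected absolute value at most $2\mathbb E_1V+\sqrt{2\mathbb E_1V}$. Retirement requires it to exceed $d/(3\ell^9)$. By Markov's inequality, at the end
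$$\mathbb E_0S=P_1[\text{the true }z\text{ is never retired}]\ge1-O(\ell^{-3}). \tag{6}$$

*Step 3: conclusion.* By (5) and (6), $\mathbb E_0(1-S)^2=O(1/\ell)$. Since $dP_1/dP_0\ge S$, the total variation distance between $P_0$ and $P_1$ is $O(\ell^{-1/2})$. So under $P_1$, the learner is halted with probability at most $1/100+O(\ell^{-1/2})$.

The probability that it names the true $z$ while $z$ is unretired is at most $\mathbb E_0\max_za_z\le|Z|^{-2/3}$. Together with (6), the original learner succeeds with probability at most $1/100+O(\ell^{-1/2})<3/4$. This contradiction proves the theorem. ∎

*Proof of Theorem 1.* For the upper bound, take $\Lambda$ to be a sufficiently large polynomial in $Nd/(\mu\varepsilon\delta)$, and set $\gamma=\mu(\varepsilon/(2\ell^9))^\beta$. Theorem 2 gives the bound with $d+N\sqrt d$.

For the bound with $N+d\sqrt N$, first reach error $1/\ell$ by Theorem 2, using advantage parameter $\mu(2\ell^{10})^{-\beta}$. This costs $\tilde O(Nd/\mu^2)$ labels. Then apply Theorem 3. When $\varepsilon^\beta\le1/(Nd)$, both $Nd/\mu^2$ and $Nd/\gamma$ are $\tilde O(\mu^{-2}\varepsilon^{-2\beta})$. Run whichever algorithm has the smaller bound.

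For the lower bound, put $u=\mu\varepsilon^\beta\le c_0(Nd)^{-5}$. In Theorem 4, $\Lambda$ can be taken polynomial in $1/u$. Then $\gamma(Nd)^4\le u^{1/5}\operatorname{polylog}(1/u)\le1$ for small $c_0$, so that theorem applies. ∎

## Conclusion

For benign crowds with instance-dependent errors, not knowing the expert replaces the dimension $d$ by $\min\{d+N\sqrt d,\ N+d\sqrt N\}$. Up to $\sqrt d$ unknown workers come for free, and redundant assignments do not improve the minimax rate.

Our polynomial-time algorithm is optimal up to logarithmic factors for $N\le d$. The algorithm for larger crowds takes exponential time and uses Gaussian data. We leave open whether either restriction can be removed, and whether the lower bound extends from streams to pools.

## Supplementary material

### Proof for Lemma 1

By Hoeffding's inequality, with high probability all empirical means in step 3 are accurate to $\gamma/(2\ell^2)$. Let $a^\circ$ be a list member within $\theta/\ell$ of $w^*$. It is kept in step 1.

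By (F1), the event that $|a^\circ\cdot x|\ge\theta/250$ while $a^\circ$ and $w^*$ disagree on $x$ is negligible. The crowd is benign, so every statistic on a wedge $R(a^\circ,a')$ has expectation at least minus a negligible amount. Thus $a^\circ$ is not rejected.

Now let $\|a-a^\circ\|\ge\theta/4$. In a plane containing both vectors, the sector $\{a\cdot x>0>a^\circ\cdot x\}$ has angle at least $\theta/4$. Its middle third, between radii $1/18$ and $1/9$, lies in $R(a,a^\circ)$. By (F2), this wedge has mass $\Omega(\theta)$.

On the wedge,
$$|w_0\cdot x|\le\max\{|(w_0-a)\cdot x|,\ |(w_0-a^\circ)\cdot x|\}.$$
So, up to negligible mass, the wedge lies in the band and has true label $-1$. The band has mass at most $4\theta\ell$. The competent worker's statistic therefore has expectation $-\Omega(\gamma/\ell)$, and $a$ is rejected. Every unrejected member is within $\theta/4+\theta/\ell\le\theta/2$ of $w^*$. ∎

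### Proof for Lemma 2

By (F1) and (F2), the slab has mass $\Theta(b)$. For a unit vector $e$ we have $|e\cdot\xi|\le|e_\perp\cdot x|+1$. Hence
$$\mathbb E\big[(e\cdot\xi)^4\,\mathbf 1\{|e\cdot\xi|>\ell\}\big]\ \text{ is negligible}. \tag{7}$$
In particular, the covariance $\Sigma$ of $y\xi$ satisfies $\Sigma\preceq2\ell^2I$.

(a) Let $\hat G,\hat G'$ be independent averages of $y\xi$, each over $n=\lceil\ell^3\sqrt d/\tau^2\rceil$ labels. Then $\hat G\cdot\hat G'$ has mean $\|G_i\|^2$ and variance
$$\frac{2G_i^\top\Sigma G_i}{n}+\frac{\operatorname{tr}\Sigma^2}{n^2}\le\frac{4\tau^2\|G_i\|^2}{\ell}+\frac{4\tau^4}{\ell^2}.$$
By Chebyshev's inequality, comparing it with $2\tau^2$ gives the required decision with probability at least $0.9$. Take a majority over $\ell$ repetitions.

(b) Consider the part of the slab where the coordinate along $w^*_\perp$ lies in $[1/20,1/10]$. It has mass $\Omega(b)$ by (F2), and there $|w^*\cdot x|\ge\|w^*_\perp\|/40$. The competent worker's exceptional set has mass at most $b/\ell$. So (2) gives $G_i\cdot v=\Omega(\gamma\|w^*_\perp\|)$. Since $\|v\|\le2\|w^*_\perp\|$, we get $\|G_i\|=\Omega(\gamma)\ge2\tau$. ∎

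### Proof for Lemma 3

Write $G=G_i$ and $f=f_i$.

**A small-ball estimate.** We have $\xi=\Gamma x$ for a symmetric matrix $\Gamma\succeq I$. Let $P$ be an orthogonal projection of rank $K_0$. Before conditioning on the slab, $P\Gamma x$ is centered and log-concave, with covariance at least the identity on the range of $P$. By (F3), on the slab
$$\Pr[\|P\xi\|\le1/\ell]\le O(1/b)\,(C/\ell)^{K_0}\le\Lambda^{-3}.$$

Now let $0\preceq Q\preceq I$ have trace $K\ge K_0$. The eigenvalues of $(K_0/K)Q$ lie in $[0,1]$ and sum to $K_0$. By Carathéodory's theorem, this matrix is a convex combination of at most $d$ projections of rank $K_0$. As $K_0\le\ell$,
$$\Pr[\xi^\top Q\xi<K/\ell^3]\le d\Lambda^{-3}. \tag{8}$$

**The procedure.** Estimate $G$ by $\hat G$ to within $\eta\tau/2$, so that $\|\hat G-G\|\le\eta\|\hat G\|$. Set
$$u=\hat G/\|\hat G\|,\qquad r=\|\hat G\|/(2\ell),\qquad H=0,$$
and let $g(\xi)$ be $u\cdot\xi/\ell$ clipped to $[-1,1]$. We use the matrix multiplicative weights potential $K=\operatorname{tr}Q$, where $Q=e^{-H}$. While $K>K_0$, do the following.

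1. Put $\omega(\xi)=\min\{K/(\xi^\top Q\xi),\ \ell^3\}$. Using fresh labels, compute a symmetric estimate $\hat B$ of $B=\mathbb E[yg\omega\,\xi\xi^\top]$, accurate to $\eta r$ in operator norm.
2. If $\|\hat B\|>4\ell^5r$, take a unit eigenvector $e$ attaining this norm, and let $\sigma$ be the sign of its eigenvalue. Replace $g$ by $\sigma g\omega\min\{(e\cdot\xi)^2,\ell^2\}/\ell^5$, and double $r$.
3. Otherwise, put $D=\hat B/(4\ell^5r)$ and add $D^2$ to $H$.

Return $u$ and the span $U$ of the eigenvectors of $H$ with eigenvalue at most $1$. Since $\operatorname{tr}e^{-H}\le K_0$ at termination, $\dim U\le3K_0$.

By (7), truncating $\xi$ at norm $\ell\sqrt d$ has a negligible effect. The summands in step 1 then have norm and second moment $\tilde O(d)$, and always $r\ge\gamma/(4\ell^2)$. So the matrix Bernstein inequality (Tropp 2012) gives each estimate, with high probability, from $\tilde O(d/\gamma^2)$ labels. The same holds for $\hat G$.

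**Termination.** We maintain $|g|\le1$ and $\mathbb E[yg]\ge r$. By (7), this holds initially. After step 2, the new correlation is at least $(4\ell^5r-\eta r)/\ell^5$ minus a negligible term, which exceeds $2r$. Since $r\le\mathbb E[yg]\le1$, step 2 occurs at most $\ell$ times.

For step 3, note that $\omega\,\xi^\top Q\xi\in[0,K]$. By (8), it equals $K$ except with probability at most $r/4$. Hence $\operatorname{tr}(QB)\ge3Kr/4$, and so $\operatorname{tr}(QD)\ge K/(8\ell^5)$. Cauchy–Schwarz gives
$$\operatorname{tr}(QD^2)\ge\frac{(\operatorname{tr}QD)^2}{K}\ge \frac K{64\ell^{10}}.$$
Since $\|D\|\le1$, the Golden–Thompson inequality yields
$$\operatorname{tr}e^{-H-D^2}\le\operatorname{tr}\big(Q(I-D^2/2)\big)\le K\Big(1-\frac1{128\ell^{10}}\Big).$$
Initially $K=d$, so step 3 occurs at most $\ell^{12}$ times. We abort if either count is exceeded.

**Accuracy.** For every unit vector $e$, equations (2) and (7) give
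$$|e^\top Bv|\le\ell^3\,\mathbb E\big[|f|\,|e\cdot\xi|\,|v\cdot\xi|\big]\le\ell^4\,G\cdot v+\eta r\|v\|.$$
Since $r\ge\|\hat G\|/(2\ell)$ and $G\cdot v\ge0$, every matrix $D$ from step 3 satisfies
$$\|Dv\|\le\frac{G\cdot v}{\|\hat G\|}+\eta\|v\|\le u\cdot v+2\eta\|v\|.$$
Finally,
$$\operatorname{dist}(v,U)^2\le v^\top Hv=\sum_D\|Dv\|^2\le\ell^{12}\big(u\cdot v+2\eta\|v\|\big)^2.\qquad∎$$

### Proof for Lemma 4

Draw $z_1,\dots,z_m$ independently from $\nu$. With probability at least $1/2$ their pairwise distances exceed $r$. Fix such a draw. Since the points lie in one shell, for $j\ne k$,
$$z_j\cdot(z_j-z_k)=\tfrac12\big(\|z_j-z_k\|^2+\|z_j\|^2-\|z_k\|^2\big)\ge r^2/4.$$

Let $j=j(x_\perp)$ minimize $z_j\cdot x_\perp$, and map $x_\perp$ to $x_\perp-z_j/\ell$. This map preserves the minimizing index, so it is an injective piecewise translation. At every image point, the two smallest values of $z_k\cdot x_\perp$ differ by at least $r^2/(4\ell)=1/(16\ell^3)$.

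The set $\{\max_k|z_k\cdot x_\perp|\le\ell/2\}$ has Gaussian mass at least $1/2$. On it, the map lowers the Gaussian density by at most a factor 2. So its image has mass at least $1/4$. For each point of this image, there is an interval of $t\in[-\ell,\ell]$ of length $1/(16\ell^3)$ on which exactly one $h_{z_k}$ is negative.

Averaging over the draw, the probability of exactly one negative vote is
$$\mathbb E\big[m\pi(1-\pi)^{m-1}\big]\ge\frac12\cdot\frac14\cdot\frac1{16\ell^3}\cdot\frac1{4\ell}\ge\frac2L.$$
The integrand is at most $1$ on $R$ and at most $1/L$ outside $R$. Hence $\Pr[R]\ge1/L$. ∎

### Proof for Lemma 5

All batches come from the same band, so we may regard them as drawn independently in advance. Fix one stored sample and condition on all other batches.

This sample affects the run only through its sequence of pass and fail outcomes. The sequence has polynomial length and at most $q$ passes. So the distributions $\nu$ against which the sample could ever be tested form a family of size at most $e^{q\ell}$, and this family does not depend on the sample.

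Write $yh_z\mathbf 1_R=y\mathbf 1_R-2y\chi_z$. By Hoeffding's inequality, the empirical mean of $y\mathbf 1_R$ errs by more than $\gamma/(12L)$ with probability $e^{-\Omega(q\ell^2)}$. For a conformist, $\operatorname{Var}(y\chi_z)\le2L/m\le N^{-1/2}$. By Bernstein's inequality, the empirical mean of $y\chi_z$ errs by more than $\gamma/(24L)$ with probability at most
$$2\exp\Big(-\Omega\big(n_0\min\{\gamma^2\sqrt N/L^2,\ \gamma/L\}\big)\Big)=e^{-\Omega(d\ell^2)}.$$
Take a union bound over the $e^{q\ell}$ statistics of the first kind and the $e^{q\ell}|Z|\le e^{3d\ell}$ statistics of the second kind. A final union bound over the polynomially many stored samples completes the proof. ∎

### Proof for Lemma 7

Draw the vectors independently and uniformly from the unit sphere of $e_1^\perp$. For a distinct pair, $\Pr[|\rho|>u]\le2e^{-(d-1)u^2/2}$. A union bound gives the first property with high probability.

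For a distinct pair, the same tail bound gives
$$\mathbb Ee^{A_0k}\le\mathbb Ee^{\ell^{-2}+2A_0|\rho|}=1+O(\ell^{-2}).$$
The diagonal contributes at most $e^{3A_0}/|Z|$ to the average, which is negligible because $\log|Z|\ge\ell\sqrt d$. The average is always at least $1$, since $e^{A_0k}-1$ is positive semidefinite. By Markov's inequality, it is at most $1+1/\ell$ with probability $1-O(1/\ell)$. ∎

### Proof for Lemma 8

Choose vectors $\Phi_z$ with $\Phi_z\cdot\Phi_{z'}=e^{Ak(z,z')}$, and let
$$F(x)=\sum_za_z\,g(z\cdot x)\,\Phi_z.$$
The quantity to be bounded is $\|F(x)\|^2$. It is nonnegative, and it never exceeds $\langle1\rangle$.

Expand $g=\sum_j\hat g_jH_j$ in orthonormal Hermite polynomials, and let $F_j$ be the degree-$j$ part of $F$. Since $\mathbb E[H_j(z\cdot x)H_j(z'\cdot x)]=\rho^j$,
$$\mathbb E\|F_j\|^2=\hat g_j^2\langle\rho^j\rangle,\qquad\|F_0\|^2=(\mathbb Eg)^2\langle1\rangle.$$
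The three-term recurrence gives $|H_j|\le(2\ell)^j$ on $[-\ell,\ell]$. Thus $|\hat g_j|\le(2\ell)^j\,\mathbb E|g|$.

The diagonal part of $\langle1\rangle$ is some $\Delta\le|Z|^{-1/3}e^{3A_0}\le e^{-\ell^{10}}$. Since $\langle\rho\rangle\ge0$, both $\langle\rho\rangle$ and $\langle\rho^2\rangle$ are at most $\langle k\rangle$. For $j\ge2$, Lemma 7 then gives
$$\langle\rho^j\rangle\le\ell^{-4(j-2)}\langle k\rangle+\Delta.$$

Gaussian hypercontractivity (Janson 1997) states that
$$(\mathbb E\|F_j\|^\ell)^{1/\ell}\le(\ell-1)^{j/2}(\mathbb E\|F_j\|^2)^{1/2}.$$
It applies to vector-valued functions because the Ornstein–Uhlenbeck operator is an averaging operator. By Markov's inequality, outside an event $\mathcal E$ of probability at most $\ell e^{-\ell}$,
$$\|F_j\|\le e\,(4\ell^3)^{j/2}\,\mathbb E|g|\,\langle\rho^j\rangle^{1/2}\qquad\text{for all }1\le j\le\ell.$$
Summing the resulting geometric series,
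$$\sum_{j=1}^{\ell}\|F_j\|\le O(\ell^3)\,\mathbb E|g|\,\langle k\rangle^{1/2}+\ell^{O(\ell)}\sqrt\Delta.$$

Since $\sum_j\hat g_j^2\le1$, the remaining degrees satisfy $\mathbb E\|F_{>\ell}\|^2\le\ell^{-4\ell}\langle1\rangle+\Delta$. Using $\|F\|^2\le2\|F_0\|^2+2\|F-F_0\|^2$, the claimed inequality holds with
$$\Xi=6\|F_{>\ell}\|^2+\ell^{O(\ell)}\Delta+\langle1\rangle\mathbf 1_{\mathcal E}.$$
Its expectation is at most $e^{-\ell/2}(\langle1\rangle+1)$. ∎
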